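# Entanglement and counting statistics of trapped fermions with an open shell

Claude

*Autonomous unpublished manuscript*

**Abstract.** For almost every particle number $N$, the ground state of noninteracting spinless fermions in an isotropic harmonic trap in $d\ge2$ is degenerate. We ask how entangled these ground states can be. For any continuous confining central potential and any rotationally invariant domain, we prove that superposing the angular-momentum Slater determinants of the ground space never lowers the von Neumann entanglement entropy below their weighted average. For the harmonic trap, a centered macroscopic ball and a fixed filling fraction of the last shell, we obtain the smallest, typical and largest entropy, relative to the closed shell, up to $o(N^{(d-1)/d})$. The smallest is the closed-shell value. The typical one follows an explicit Page curve, with a corner at the radius of the classical circular orbit. At that radius the excess entropy is greatest, while the typical excess number variance vanishes at this order.

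---

Two basic measures of the correlations between a domain $\mathcal D$ of a Fermi gas and its exterior are the fluctuations of the particle number $\mathcal N_{\mathcal D}$ and the von Neumann entanglement entropy $S$. For a Slater determinant, the distribution of $\mathcal N_{\mathcal D}$ determines $S$ [1].

Smith, Le Doussal, Majumdar and Schehr [2] studied both quantities in a central potential, by separating the gas into angular sectors. For a ball in the harmonic trap with Fermi energy $\mu$, they found $\operatorname{Var}\mathcal N_{\mathcal D}\simeq\mu^{d-1}(A_d\log\mu+B_d)$. They also conjectured that $S-\frac{\pi^2}{3}\operatorname{Var}\mathcal N_{\mathcal D}$ is an explicit term of order $\mu^{d-1}$. The leading logarithmic term has since been proved for smooth potentials and domains, for the variance by Deleporte and Lambert [3] and for the entropy by Ma and Zheng [4].

These works concern closed shells, in which every level up to the Fermi energy is filled. In the harmonic trap with $d\ge2$, such $N$ have density zero. For other $N$, a shell of about $\mu^{d-1}$ orbitals is partly filled. The ground space is then typically exponentially large, and most of its elements are not Slater determinants. The choice of ground state can affect $S$ at exactly the order considered in [2]. Page curves are known for many ensembles of states [5,6], but to our knowledge the range of $S$ over this ground space has not been studied. We determine it here.

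We first state the results. Let $\hat H=\frac12\mathbf p^2+V(r)$ in $d\ge2$, with $V$ continuous and tending to $+\infty$. Call *channel* the radial problem attached to one spherical harmonic. Radial spectra are simple, so the $g$ orbitals $\chi_\alpha$ of energy $\mu$ lie in distinct channels. Let $\Omega$ be the Slater determinant of the $N_0$ levels below $\mu$, and let $c_\alpha^\dagger$ create $\chi_\alpha$. The ground states of $N=N_0+M$ fermions, $0\le M\le g$, are the unit vectors

$$\Psi=\sum_{|I|=M}\psi_I\Psi_I,\qquad \Psi_I=\prod_{\alpha\in I}c_\alpha^\dagger\,\Omega .$$

**Theorem 1.** *For every such potential, every measurable rotationally invariant $\mathcal D$, every $N$ and every ground state,*

$$S(\Psi)\ \ge\ \sum_I|\psi_I|^2\,S(\Psi_I).\tag{1}$$

In particular, the minimum of $S$ over the ground space is attained at one of the $\Psi_I$. The inequality is exact at finite $N$. It fails for general superpositions [7]: two Bell states can add up to a product state.

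Now take $V=r^2/2$, so that $g\sim\mu^{d-1}/\Gamma(d)$. Let $\mathcal D$ be the centered ball of radius $\tilde R\sqrt{2\mu}$, with $0<\tilde R<1$ fixed. Write $S_0$ and $\operatorname{Var}_0$ for the entropy and number variance of $\Omega$. In the open shell, the scaled angular momentum $\lambda=\ell/\mu$ has the limiting law $d\omega=(d-1)\lambda^{d-2}d\lambda$ on $[0,1]$. The corresponding classical orbit spends a fraction

$$p(\lambda)=\frac1\pi\arccos\frac{1-2\tilde R^2}{\sqrt{1-\lambda^2}}\tag{2}$$

of its time in $\mathcal D$, where the argument is truncated to $[-1,1]$. Put $p_*=\min(p,1-p)$ and

$$F(\nu,p)=\int_0^\infty\frac{\log(1-\nu+\nu z^{p})-\nu p\log z}{(z-1)^2}\,dz .\tag{3}$$

**Theorem 2.** *For the harmonic trap in $d\ge2$ and this ball, let $\mu\to\infty$ with $M/g\to\nu\in(0,1)$.*

*(i) The values of $(S(\Psi)-S_0)/g$ over all ground states form an interval converging to $[0,\Sigma_{\max}]$, where*

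$$\Sigma_{\max}=\sup\Big\{\int F(f(\lambda),p_*(\lambda))\,d\omega\ :\ 0\le f\le1,\ \int f\,d\omega=\nu\Big\}.\tag{4}$$

*(ii) For a Haar-random ground state, in probability,*

$$\frac{S(\Psi)-S_0}{g}\to\Sigma_{\rm typ}=\int F(\nu,p_*(\lambda))\,d\omega,\tag{5}$$

$$\frac{\operatorname{Var}_\Psi\mathcal N_{\mathcal D}-\operatorname{Var}_0}{g}\to\nu(1-\nu)\Big[\int p^2d\omega-\Big(\int p\,d\omega\Big)^2\Big].\tag{6}$$

*(iii) Uniformly in $I$, the state $\Psi_I$ has entropy $S_0+o(g)$ and variance $\operatorname{Var}_0+o(g)$. No ground state has variance below $\operatorname{Var}_0-o(g)$.*

The closed-shell values are therefore the minima over the ground space, to the precision of [2]. We neither use nor prove the expansions of $S_0$ and $\operatorname{Var}_0$ given there.

As a function of $\tilde R$, $\Sigma_{\rm typ}$ has its maximum, and a corner, at $\tilde R=1/\sqrt2$. This is the radius of the circular orbit of energy $\mu$, whatever $d$ and $\nu$. There $p\equiv\frac12$ and (6) vanishes. At half filling $\Sigma_{\rm typ}=\Sigma_{\max}$, and at this radius

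$$S(\Psi)=S_0+\big(\log2-\tfrac12\big)g+o(g),\qquad \operatorname{Var}_\Psi\mathcal N_{\mathcal D}=\operatorname{Var}_0+o(g)\tag{7}$$

for typical $\Psi$. So the closed-shell relation between entropy and variance carries over to the states $\Psi_I$, but not to typical ground states. The function $F(\frac12,p)$ has appeared before, as the entropy contributed by a fermionic zero mode on a circle [8].

We prove (1) for arbitrary channels with one open orbital each, and for any superposition of definite parity. Two special cases are of independent interest.

First, take no filled orbitals, and give every $\chi_\alpha$ weight $x$ inside $\mathcal D$. The reduced state of an $M$-fermion state is then a binomially weighted direct sum of its normalized $k$-particle density matrices $\gamma^{(k)}$. Thus (1) gives, for every $M$-fermion pure state on finitely many orbitals and $0\le x\le1$,

$$\sum_{k=0}^M\binom Mkx^k(1-x)^{M-k}\Big[S(\gamma^{(k)})-\log\binom Mk\Big]\ge0 .$$

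This is an averaged form of the conjecture of Carlen, Lieb and Reuvers [9] that Slater determinants minimize such entropies.

Second, a fermionic thermal attenuator with its environment purified is a channel with one filled orbital. So on inputs of definite parity, any product of these attenuators has its minimum output entropy at an occupation-number state. Gaussian optimality for fermionic product channels was conjectured by Bravyi [10], and the bosonic analogue was proved in [11].

The main difficulty is Theorem 1. We take $n$ copies of each channel, move the open orbitals continuously into $\mathcal D$, and follow the minimum entropy along this path. The second variation at a minimizer, summed over the complexified rotations of the copies, bounds a certain squared norm. The same norm controls the difference between the rate of change of the minimum and that of a Slater determinant. This difference is only $O(n^{3/4})$.

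Rotating copies is familiar from Lieb's work on Gaussian kernels [12], and summing second variations over a family of directions from Lawson and Simons [13]. Gour and Friedland [14] analyzed the Hessian of the output entropy. For Theorem 2 we use limits of Jacobi matrices, as in [15], and a typical-subspace argument in the spirit of [16].

In conclusion, an open shell spreads the entanglement entropy over an explicit interval of width proportional to $N^{(d-1)/d}$, whose lower end is the closed-shell value. Rényi entropies and domains without rotational symmetry are not treated here.

---

# Supplementary Material

Complete proofs of Theorems 1 and 2 follow.

## I. Generalities

An abstract channel is a finite-dimensional Hilbert space with a projection $Q$ onto the inside, a projection $P$ onto the filled orbitals, and a unit vector $\chi\in\ker P$. For a rotationally invariant domain, $Q=1_{\mathcal D}$ preserves each angular sector. We keep only the span of the inside and outside parts of the orbitals of energy at most $\mu$. Sectors with no open orbital add the same constant to every entropy.

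Write the Fock space as $\mathcal F_{\rm in}\otimes\mathcal F_{\rm out}$, with inside operators acting on the first factor only. Let $h(y)=-y\log y-(1-y)\log(1-y)$. The quasi-free state with one-body matrix $\gamma$ has entropy $\operatorname{Tr}h(\gamma)$, which is maximal among states with that one-body matrix. In channel $\alpha$ define

$$s_\alpha(f)=\operatorname{Tr}h\big(Q(P+f|\chi\rangle\langle\chi|)Q\big)-\operatorname{Tr}h(QPQ),\qquad\delta_\alpha=s_\alpha(1).$$

Define $\bar s_\alpha$ in the same way with $1-Q$. Then $S(\Psi_I)=S_0+\sum_{\alpha\in I}\delta_\alpha$.

With $\nu_\alpha=\langle\Psi,c_\alpha^\dagger c_\alpha\Psi\rangle$, inequality (1) is the left half of

$$\sum_\alpha\nu_\alpha\delta_\alpha\ \le\ S(\Psi)-S_0\ \le\ \min\Big\{\sum_\alpha s_\alpha(\nu_\alpha),\ \sum_\alpha\bar s_\alpha(\nu_\alpha)\Big\}.\tag{S1}$$

The right half follows from the maximality just quoted, applied on either side of the boundary. Indeed, by concavity, deleting the blocks between different channels can only increase $\operatorname{Tr}h$.

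## II. Proof of the superposition inequality

We prove the left half of (S1) for arbitrary channels, assuming only that all $I$ with $\psi_I\ne0$ have sizes of the same parity. In this section, constants $C$ depend only on the channels. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert–Schmidt norms.

### A. Normal form and deformation

In one channel, choose an orthonormal eigenbasis $(d_k)_{k\ge1}$ of the compression of $Q$ to $\ker P$, with eigenvalues $x_k$. Fix the phases so that $\chi=\sum_k\sqrt{q_k}\,d_k$.

We may assume $0<x_k<1$. Otherwise $d_k$ lies entirely on one side. Add a filled orbital on the other side, which changes no entropy, and rotate this pair of orbitals by a small angle. Both sides of (1) are continuous in the angle.

Add an empty orbital $d_0$ lying inside, so that $x_0=1$. Deform $\chi$ by setting

$$q_0(\tau)=\tau,\qquad q_k(\tau)=(1-\tau)q_k\quad(k\ge1),\qquad0\le\tau\le1 .$$

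From now on $q_k$ means $q_k(\tau)$. Put $t_k=(1-x_k)/x_k$ and $w_k=\sqrt{q_k/x_k}$.

Let $a_k^\dagger$ create $Qd_k/\sqrt{x_k}$. These inside orbitals are orthonormal eigenvectors of $QPQ$, with eigenvalues $1-x_k$. The reduced state $\sigma_0$ of $\Omega$ therefore satisfies

$$a_k\sigma_0=t_k\sigma_0a_k .\tag{S2}$$

Since $Qd_k-x_kd_k\in\operatorname{ran}P$, we have $a_k^\dagger=\sqrt{x_k}\,d_k^\dagger$ on vectors in which $P$ is filled. On such vectors, $c^\dagger$ acts as the inside operator $b^\dagger=\sum_kw_ka_k^\dagger$.

Now take $n$ copies of every channel, indexed by $j$, and deform all of them together. We keep the symbols $\Omega$ and $\sigma_0$ for the enlarged system. Given integers $0\le m_\alpha\le n$, let $\phi$ range over the unit vectors of the open orbitals that have exactly $m_\alpha$ particles in the copies of channel $\alpha$.

**Proposition.** *At $\tau=0$,*

$$\Big|\min_\phi S(\phi)-nS_0-\sum_\alpha m_\alpha\delta_\alpha\Big|\le Cn^{3/4}.\tag{S3}$$

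This is proved in B–D.

### B. Commutation identities

A vector $\xi$ of the open orbitals is a polynomial in the $c^\dagger$ applied to the vacuum. Let $O_\xi$ be the same polynomial in the $b^\dagger$. The full state is $O_\xi\Omega$, and $\|O_\xi\sigma_0^{1/2}\|_2=\|\xi\|$.

Fix one channel $\alpha$ and suppress its index, so that $m=m_\alpha$. Set

$$O=O_\phi,\quad O_j=O_{c_j\phi},\quad X=O\sigma_0^{1/2},\quad Y_j=O_j\sigma_0^{1/2},\quad W_j=Y_jX^* .$$

The reduced state is $\sigma=XX^*$, and $\sum_j\|Y_j\|_2^2=m$. If $\varsigma=\pm1$ is the parity of $\phi$, then

$$a_{kj}O=\varsigma Oa_{kj}+w_kO_j,\qquad a_{kj}^\dagger O=\varsigma Oa_{kj}^\dagger,\qquad a_{kj}^\dagger O_j=-\varsigma O_ja_{kj}^\dagger .$$

Together with (S2), these give

$$\sigma a_{kj}^\dagger=t_ka_{kj}^\dagger\sigma+w_kW_j^*,\qquad W_ja_{kj}^\dagger=w_kY_jY_j^*-t_ka_{kj}^\dagger W_j .\tag{S4}$$

For $u>0$, put $\mathcal R=(u+\sigma)^{-1}$ and $\mathcal R_k=(u+t_k\sigma)^{-1}$. The first identity in (S4) yields $\mathcal Ra_{kj}^\dagger=(a_{kj}^\dagger-w_k\mathcal RW_j^*)\mathcal R_k$. Multiplying on the left by $W_j$ and using the second, we obtain

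$$\sum_jW_j\mathcal Ra_{kj}^\dagger=(w_k\Xi-t_kT_k)\mathcal R_k,\tag{S5}$$

where

$$T_k=\sum_ja_{kj}^\dagger W_j,\qquad\Xi=\sum_j\big(Y_jY_j^*-W_j\mathcal RW_j^*\big).$$

The operator $\Xi$ is Hermitian and does not depend on $k$.

Next, $T_k$ is close to a multiple of $\sigma$. With $\Phi=O\Omega$,

$$\Big(\sum_ja_{kj}^\dagger O_j-mx_kw_kO\Big)\Omega=\sqrt{x_k}\sum_j\big(d_{kj}^\dagger-\sqrt{q_k}\,c_j^\dagger\big)c_j\Phi .$$

The orbital $d_k-\sqrt{q_k}\chi$ has norm at most one and is orthogonal to the filled and open orbitals. The terms on the right are thus orthogonal to each other and to $\Phi$. Hence

$$T_k=mx_kw_k\sigma+\Theta_k,\qquad\Theta_k=U_kX^*,\qquad\|U_k\|_2^2\le n,\qquad\operatorname{Tr}\Theta_k=0,\tag{S6}$$

with $U_k=(\sum_ja_{kj}^\dagger O_j-mx_kw_kO)\sigma_0^{1/2}$.

Define

$$A=\sum_kw_k^2\mathcal R_k,\qquad B=\sum_kq_kt_k\mathcal R_k,\qquad\mathcal H=\Xi-m\sigma BA^{-1}.$$

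Here $A>0$ and $B$ are functions of $\sigma$, so $\mathcal H$ is Hermitian. Summing (S5) with weights $w_k$ gives

$$L:=\sum_jW_j\mathcal Rb_j^\dagger=\mathcal HA-\mathcal E,\qquad\mathcal E=\sum_{k\ge1}w_kt_k\Theta_k\mathcal R_k .\tag{S7}$$

For $t>0$ we have $\int_0^\infty X^*(u+t\sigma)^{-2}X\,du\le1/t$. By (S6) and the Cauchy–Schwarz inequality,

$$\int_0^\infty\|\mathcal E\|_2^2\,du\le Cn,\qquad\int_0^\infty\|L\|_2^2\,du\le Cn^2 .\tag{S8}$$

### C. The second variation at a minimizer

For $\epsilon>0$, let $S_\epsilon=-\operatorname{Tr}(\sigma+\epsilon)\log(\sigma+\epsilon)$. This is smooth in $\phi$. At fixed $n$, it tends to $S$ uniformly in $(\tau,\phi)$ as $\epsilon\to0$. Along any curve of states,

$$S_\epsilon''=-\operatorname{Tr}\sigma''\log(\sigma+\epsilon)-\beta(\sigma',\sigma'),\qquad\beta(Z,Z')=\int_\epsilon^\infty\operatorname{Tr}(Z\mathcal RZ'\mathcal R)\,du .$$

The form $\beta$ is symmetric and complex bilinear.

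Let $\phi$ minimize $S_\epsilon$ at a given $\tau$. For a Hermitian $n\times n$ matrix $J$, put

$$\hat J=\sum_{i,j}J_{ij}c_i^\dagger c_j,\qquad\xi=(\hat J-\langle\hat J\rangle)\phi,\qquad Z_J=\sum_{i,j}J_{ij}b_i^\dagger W_j,\qquad Z=Z_J-\langle\hat J\rangle\sigma .$$

Consider the normalized curve $\phi+\vartheta\zeta\xi$ at $\vartheta=0$, where $|\zeta|=1$. It has $\sigma'=\zeta Z+\bar\zeta Z^*$, and $\sigma''$ does not depend on $\zeta$. Consequently the Hessian on projective space satisfies

$$\operatorname{Hess}(\xi)-\operatorname{Hess}(i\xi)=-4\operatorname{Re}\beta(Z,Z).$$

A unitary rotation of the $n$ copies of the whole channel commutes with $Q$ and preserves $\Omega$ up to a phase. Thus $S_\epsilon$ is constant along $e^{i\vartheta\hat J}\phi$. Since $\phi$ is a critical point, $\operatorname{Hess}(i\xi)=0$.

Minimality now gives $\operatorname{Re}\beta(Z,Z)\le0$. As $\beta(\sigma,\sigma)\ge0$, it follows that

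$$\operatorname{Re}\beta(Z_J,Z_J)\le2\langle\hat J\rangle\operatorname{Re}\beta(Z_J,\sigma).$$

Sum this over a Hilbert–Schmidt orthonormal basis of Hermitian matrices. By cyclicity of the trace,

$$\sum_J\beta(Z_J,Z_J)=\sum_{i,j}\beta(b_i^\dagger W_j,b_j^\dagger W_i)=\int_\epsilon^\infty\operatorname{Tr}L^2\,du .$$

On the right, $\gamma=\sum_J\langle\hat J\rangle J$ is a one-body density matrix, so $0\le\gamma\le1$. Hence

$$|\beta(Z_\gamma,\sigma)|=\big|\operatorname{Tr}Z_\gamma\,\sigma(\sigma+\epsilon)^{-1}\big|\le\|Z_\gamma\|_1\le\|\hat\gamma\phi\|\le n .$$

Therefore $\operatorname{Re}\int_\epsilon^\infty\operatorname{Tr}L^2du\le2n$. By (S7) and (S8),

$$\int_\epsilon^\infty\|A^{1/2}\mathcal HA^{1/2}\|_2^2\,du=\int_\epsilon^\infty\operatorname{Tr}(L+\mathcal E)^2\,du\le Cn^{3/2}.\tag{S9}$$

### D. The derivative along the deformation

A dot denotes $\partial_\tau$ at fixed $\phi$, for $0<\tau<1$. We have $2x_kw_k\dot w_k=\dot q_k$, $\sum_k\dot q_k=0$ and $|\dot w_k|\le C/\sqrt{\tau(1-\tau)}$.

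The chosen channel contributes $\sum_j\dot b_j^\dagger O_j$ to $\dot O$. By (S6), it contributes $\sum_k\dot w_k(\Theta_k+\Theta_k^*)$ to $\dot\sigma$. Its contribution to $\dot S_\epsilon$ is therefore

$$2\operatorname{Re}\sum_k\dot w_k\int_\epsilon^\infty\operatorname{Tr}(\Theta_k\mathcal R)\,du .\tag{S10}$$

In the $k$th integral, replace $\mathcal R$ by

$$x_k(\mathcal R+t_k\mathcal R_k)=\mathcal R+(1-x_k)(\mathcal R_k-\mathcal R).$$

For $k=0$ nothing changes. For $k\ge1$ the integral changes by at most $\|\Theta_k\|_1|\log t_k|\le C\sqrt n$.

The trace of (S5) reads $\operatorname{Tr}T_k(\mathcal R+t_k\mathcal R_k)=w_k\operatorname{Tr}\Xi\mathcal R_k$. After the replacement, (S10) thus becomes

$$\int_\epsilon^\infty\big[\operatorname{Tr}(\mathcal H\varphi)+m\operatorname{Tr}\kappa\big]\,du,\tag{S11}$$

where

$$\varphi=\sum_k\dot q_k\mathcal R_k=\sum_k\dot q_k(\mathcal R_k-\mathcal R),\qquad\kappa=\sigma\Big[\varphi BA^{-1}-\sum_k\dot q_k(1-x_k)(\mathcal R_k-\mathcal R)\Big].$$

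Both are functions of $\sigma$. At an eigenvalue $y$ of $\sigma$,

$$A\ge\frac{u+\tau y}{u(u+y)},\qquad|\varphi|\le\frac{Cy}{u(u+y)},\qquad0\le B\le\frac C{u+y}.$$

It follows that

$$\int_0^\infty\|\varphi A^{-1}\|_2^2\,du\le C\sum_y\int_0^\infty\frac{y^2\,du}{(u+\tau y)^2}=\frac C\tau .$$

By Cauchy–Schwarz and (S9), the first term of (S11) has absolute value at most $Cn^{3/4}/\sqrt\tau$ at a minimizer.

The second term is essentially independent of the state. The function $\kappa$ vanishes at $y=0$, and otherwise depends on $(u,y)$ only through $v=u/y$. The bounds above give

$$|\kappa(v)|\le\frac C{(\tau+v)(1+v)}\le\frac C{\sqrt{\tau v}\,(1+v)} .$$

Set $e_\alpha(\tau)=\int_0^\infty\kappa(v)\,dv$. This is integrable in $\tau$ and does not depend on $n$ or $\phi$. Since $\sum y=1$,

$$\int_\epsilon^\infty\operatorname{Tr}\kappa\,du=\sum_{y>0}y\int_{\epsilon/y}^\infty\kappa(v)\,dv=e_\alpha(\tau)+O\Big(\sqrt{\epsilon\dim\mathcal F_{\rm in}/\tau}\Big).$$

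Summing over the channels, for $\epsilon$ small enough depending on $n$, every minimizer satisfies

$$\Big|\dot S_\epsilon-\sum_\alpha m_\alpha e_\alpha(\tau)\Big|\le\frac{Cn^{3/4}}{\sqrt{\tau(1-\tau)}} .\tag{S12}$$

The function $\tau\mapsto\min_\phi S_\epsilon$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. Wherever it is differentiable, its derivative equals $\dot S_\epsilon$ at any minimizer. We integrate (S12) and let $\epsilon\to0$.

At $\tau=1$ all open orbitals lie inside, so $S(\phi)=nS_0$ for every $\phi$. This proves (S3) with $-\int_0^1e_\alpha\,d\tau$ in place of $\delta_\alpha$.

To identify this constant, take $m_\alpha=n$ and all other occupations zero. There is only one such state, and its entropy is $nS_0+n\delta_\alpha$. Letting $n\to\infty$ gives $-\int_0^1e_\alpha\,d\tau=\delta_\alpha$. The Proposition follows.

### E. Return to one copy

Because $\Psi$ has definite parity, the product of $n$ copies of $\Psi$ has entropy $nS(\Psi)$. Decompose this product as $\sum_{\mathbf m}\sqrt{\pi_{\mathbf m}}\,\phi_{\mathbf m}$ according to $\mathbf m=(m_\alpha)$. Then $\sum_{\mathbf m}\pi_{\mathbf m}m_\alpha=n\nu_\alpha$.

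Multiply the orbitals of all copies of channel $\alpha$ by an $(n+1)$th root of unity, and average over the $(n+1)^g$ choices. The result is the mixture of the $\phi_{\mathbf m}$ with weights $\pi_{\mathbf m}$. Each rotated state has entropy $nS(\Psi)$.

The entropy of a mixture lies between the mean entropy of its terms and that mean plus the logarithm of their number. Applying this to the reduced states gives

$$nS(\Psi)+g\log(n+1)\ \ge\ \sum_{\mathbf m}\pi_{\mathbf m}S(\phi_{\mathbf m})\ \ge\ nS_0+n\sum_\alpha\nu_\alpha\delta_\alpha-Cn^{3/4}.$$

Divide by $n$ and let $n\to\infty$. This proves Theorem 1. ∎

## III. One channel of the harmonic oscillator

We use the scalar form of the Klich–Levitov formula [1],

$$h(y)=\int_0^\infty\frac{\log(1-y+yz)-y\log z}{(z-1)^2}\,dz .$$

Both sides vanish at $0$ and $1$ and have the same second derivative.

Put $p_\alpha=\langle\chi,Q\chi\rangle$ and $T=1+(z-1)Q$. A determinant is affine under a rank-one perturbation, so

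$$s_\alpha(f)=\int_0^\infty\frac{\log(1-f+fG_\alpha(z))-fp_\alpha\log z}{(z-1)^2}\,dz,\tag{S13}$$

where $G_\alpha$ is the Schur complement

$$G_\alpha(z)=\min_{\xi\in\operatorname{ran}P}\langle\chi+\xi,T(\chi+\xi)\rangle .$$

Cauchy–Schwarz and the choice $\xi=0$ give

$$(1-p_\alpha+p_\alpha/z)^{-1}\le G_\alpha(z)\le1-p_\alpha+p_\alpha z .$$

The numerator in (S13) is therefore $O((z-1)^2)$ near $1$, and is bounded in absolute value by $2|\log z|$ everywhere. This provides one integrable majorant for all channels and all $f$.

In the radial eigenbasis $j=0,1,\dots$ of angular momentum $\ell$, the Laguerre recurrence makes $r^2$ tridiagonal:

$$(r^2)_{jj}=2j+\ell+\tfrac d2,\qquad(r^2)_{j,j+1}=-\sqrt{(j+1)(j+\ell+\tfrac d2)} .\tag{S14}$$

The open level $j_0$ satisfies $2j_0+\ell+d/2=\mu$. Every second $\ell$ occurs, with multiplicity asymptotic to $2\ell^{d-2}/\Gamma(d-1)$. Hence the empirical law of $\lambda_\alpha=\ell_\alpha/\mu$ tends to $\omega$.

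Take any sequence of channels with $\lambda_\alpha\to\lambda\in(0,1)$. Shift $j_0$ to the origin and extend the matrix by zero to $\ell^2(\mathbb Z)$. On finitely supported vectors, and hence in the strong resolvent sense, $r^2/\mu$ converges to the Laurent operator with symbol $1-\sqrt{1-\lambda^2}\cos\theta$.

This operator has no eigenvalues. So $Q$, the spectral projection of $r^2/\mu$ on $(-1,2\tilde R^2)$, converges strongly [17]. The symbol of its limit is the indicator of an arc of normalized length $p(\lambda)$.

Now $1/G_\alpha$ is the $(0,0)$ entry of the inverse of the compression of $T$ to $\ell^2(\mathbb Z_{\le0})$. These inverses converge strongly, because $T\ge\min(1,z)$. Szegő's theorem [18] states that for a positive weight $w$ on the circle,

$$\inf_{(c_k)}\int\Big|1+\sum_{k\ge1}c_ke^{-ik\theta}\Big|^2w\,\frac{d\theta}{2\pi}=\exp\int\log w\,\frac{d\theta}{2\pi}.$$

Thus $G_\alpha(z)\to z^{p(\lambda)}$, and also $p_\alpha\to p(\lambda)$. Dominated convergence gives

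$$\frac1g\sum_\alpha\sup_{0\le f\le1}\Big(\big|s_\alpha(f)-F(f,p(\lambda_\alpha))\big|+\big|\bar s_\alpha(f)-F(f,1-p(\lambda_\alpha))\big|\Big)\to0 .\tag{S15}$$

Since $F(1,p)=0$, we get $\sum_\alpha|\delta_\alpha|=o(g)$. This proves the entropy statement in Theorem 2(iii). With Theorem 1, it gives $\min_\Psi S(\Psi)=S_0+o(g)$.

**Properties of $F$.** The function $F$ is continuous on $[0,1]^2$ and concave in $\nu$. The substitution $z\to1/z$ shows that $F(1-\nu,p)=F(\nu,p)$. Hence $\Sigma_{\max}=\Sigma_{\rm typ}$ at $\nu=\frac12$.

For $0<\nu<1$, the numerator in (3) is a strictly convex function of $p\log z$, with its minimum at zero. So $F$ is convex and strictly increasing in $p$. Expanding (2) with dominated convergence gives, as $\tilde R\to1/\sqrt2$,

$$\Sigma_{\rm typ}=F(\nu,\tfrac12)-|1-2\tilde R^2|\Big(\frac{\partial_pF(\nu,\frac12)}\pi\int\frac{d\omega}{\sqrt{1-\lambda^2}}+o(1)\Big).$$

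This is the corner. Finally, setting $z=e^{2u}$ and integrating by parts,

$$F(\tfrac12,\tfrac12)=\int_0^\infty\frac{\log\cosh(u/2)}{\sinh^2u}\,du=\int_0^\infty\frac{du}{(1+e^u)^2}=\log2-\tfrac12 .$$

## IV. Typical and maximal entanglement

### A. A rough variance bound

In this section $P$ is the projection on all levels below $\mu$. We claim that

$$\operatorname{Var}_0=\tfrac12\|[P,Q]\|_2^2\le Cg\mu^{2/3}.\tag{S16}$$

Replace $Q$ by an $\eta^{-1}$-Lipschitz function $Q_\eta$ of $r^2/\mu$, with values in $[0,1]$, that equals $Q$ when $|r^2/\mu-2\tilde R^2|>\eta$. There are $O(g)$ occupied channels. Comparing integral kernels and using (S14),

$$\|[P,Q_\eta]\|_2^2\le\eta^{-2}\|[P,r^2/\mu]\|_2^2\le Cg\eta^{-2}.$$

The density satisfies $P(\mathbf x,\mathbf x)\le e\cdot e^{-\hat H/\mu}(\mathbf x,\mathbf x)\le C\mu^{d/2}$. Hence $\|(Q-Q_\eta)P\|_2^2\le C\eta g\mu$. The choice $\eta=\mu^{-1/3}$ proves (S16).

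### B. Random states with a prescribed profile

Split $[0,1]$ into a fixed number $K$ of intervals. Let $g_i$ be the number of $\lambda_\alpha$ in the $i$th interval. Let $\mathcal G$ be spanned by the $\Psi_I$ with exactly $M_i$ particles in these orbitals, where $\sum_iM_i=M$. Let $\rho$ be the maximally mixed state on $\mathcal G$.

Let $\tilde\rho$ be the quasi-free state in which the open orbitals are occupied independently, with probability $f_\alpha=M_i/g_i$. Since $M_i$ is a mode of the corresponding binomial law,

$$\rho\le\Lambda\tilde\rho,\qquad\Lambda=(g+1)^K .$$

The two marginals of $\tilde\rho$ have entropies

$$S_{\rm in}=S_0+\sum_\alpha s_\alpha(f_\alpha),\qquad S_{\rm out}=S_0+\sum_\alpha\bar s_\alpha(f_\alpha).$$

**Lemma.** *For each $\eta>0$, a Haar-random unit vector $\Psi\in\mathcal G$ satisfies $S(\Psi)\ge\min(S_{\rm in},S_{\rm out})-3\eta g$ with probability tending to one.*

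*Proof.* Let $y_l$ be the $O(g\mu)$ nonzero eigenvalues of the one-body matrix of $\tilde\rho_{\rm in}$. They satisfy $\sum_ly_l(1-y_l)\le\operatorname{Var}_0+g$.

In the state $\tilde\rho_{\rm in}$, the observable $-\log\tilde\rho_{\rm in}$ is a sum of independent nonnegative variables. Their second moments are at most $C\sqrt{y_l(1-y_l)}$. By (S16) and Cauchy–Schwarz, these moments sum to at most $Cg\mu^{5/6}$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives

$$\Pr\big(-\log\tilde\rho_{\rm in}<S_{\rm in}-\eta g\big)\le e^{-c\eta^2g\mu^{-5/6}}\le e^{-c'\eta^2\mu^{1/6}}.\tag{S17}$$

The same holds outside.

Let $\Pi_{\rm in}$ project on the eigenvalues of $\tilde\rho_{\rm in}$ that are at most $e^{-S_{\rm in}+\eta g}$, and define $\Pi_{\rm out}$ likewise. Put $\Pi=\Pi_{\rm in}\otimes\Pi_{\rm out}$, $\Psi'=\Pi\Psi$ and $\rho'=\Pi\rho\Pi$. By (S17) and $\rho\le\Lambda\tilde\rho$, we have $\|\Psi-\Psi'\|\le\mu^{-d}$ with probability tending to one.

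The Haar second moment is

$$\mathbb E\,|\Psi\rangle\langle\Psi|^{\otimes2}=\frac{\dim\mathcal G}{\dim\mathcal G+1}\,\rho^{\otimes2}(1+\text{swap}).$$

Also $\rho'_{\rm in}\le\Lambda\Pi_{\rm in}\tilde\rho_{\rm in}\Pi_{\rm in}$, and similarly outside. So the reduced operator $\sigma'$ of $\Psi'$ obeys

$$\mathbb E\operatorname{Tr}\sigma'^2\le\operatorname{Tr}\rho_{\rm in}'^2+\operatorname{Tr}\rho_{\rm out}'^2\le2\Lambda\,e^{-\min(S_{\rm in},S_{\rm out})+\eta g}.$$

Apply Markov's inequality, and the bound $S\ge-\log\operatorname{Tr}\sigma^2$ to $\Psi'/\|\Psi'\|$. Since $\log\dim\mathcal F_{\rm in}=O(\mu^d)$, Fannes' inequality shows that the entropy of this state differs from $S(\Psi)$ by $O(1)$. ∎

### C. Conclusion

By (2), $p-\frac12$ does not change sign as $\lambda$ varies. Since $F$ increases with $p$, (S15) gives, uniformly in the numbers $f_\alpha\in[0,1]$,

$$\min\Big\{\sum_\alpha s_\alpha(f_\alpha),\sum_\alpha\bar s_\alpha(f_\alpha)\Big\}=\sum_\alpha F(f_\alpha,p_*(\lambda_\alpha))+o(g).\tag{S18}$$

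**Typical value.** The Lemma with $K=1$ gives the lower bound in (5).

For a Haar-random ground state and a Hermitian operator $\mathsf A$ on the ground space, $\langle\Psi,\mathsf A\Psi\rangle$ has variance at most $\|\mathsf A\|^2/\binom gM$. The denominator is exponentially large. Hence $\max_\alpha|\nu_\alpha-\nu|\to0$ in probability, and (S1) with (S18) gives the upper bound.

**Maximum.** The function $F(f,p_*(\lambda))$ is uniformly continuous, and concave in $f$. Averaging a profile over $K$ equal intervals therefore lowers neither the integral in (4) nor $1/g$ times the sum in (S18), apart from an error that vanishes as $K\to\infty$.

Apply this to the occupations $\nu_\alpha$ of maximizing states, and pass to a subsequence on which the $K$ averages converge. With (S1), this gives $\limsup(\max_\Psi S-S_0)/g\le\Sigma_{\max}$.

Conversely, take a step profile that nearly attains (4). Choose integers $M_i$ with sum $M$ such that $M_i/g_i$ tends to its values. The Lemma gives the matching lower bound.

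The unit sphere of the ground space is connected, so all intermediate values occur. This proves Theorem 2(i).

## V. The number variance

The operator $\mathcal N_{\mathcal D}$ conserves the particle number in each channel. Its distribution in $\Psi$ is therefore the mixture, with weights $|\psi_I|^2$, of its distributions in the states $\Psi_I$.

Filling $\chi_\alpha$ adds $p_\alpha$ to the mean and $v_\alpha=p_\alpha(1-p_\alpha)-2\|PQ\chi_\alpha\|^2$ to the variance. Hence

$$\operatorname{Var}_\Psi\mathcal N_{\mathcal D}=\operatorname{Var}_0+\sum_\alpha\nu_\alpha v_\alpha+\operatorname{Var}\Big(\sum_{\alpha\in I}p_\alpha\Big),\tag{S19}$$

where $I$ has law $|\psi_I|^2$.

Let $\hat q_k$ be the Fourier coefficients of the indicator of the arc in Section III. By the strong convergence of $Q$ and Parseval's identity,

$$2\|PQ\chi_\alpha\|^2\to\sum_{k\ne0}|\hat q_k|^2=p(1-p).$$

The $v_\alpha$ are bounded, so $\sum_\alpha|v_\alpha|=o(g)$. The last term of (S19) is nonnegative, and it vanishes for each $\Psi_I$. This completes Theorem 2(iii).

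For Haar-random $\Psi$, the concentration bound of Section IV C lets us replace the law of $I$ by the uniform law on $M$-element subsets, with an error tending to zero in probability. The last term of (S19) then equals

$$\frac{M(g-M)}{g-1}\Big[\frac1g\sum_\alpha p_\alpha^2-\Big(\frac1g\sum_\alpha p_\alpha\Big)^2\Big].$$

Dividing by $g$ gives (6), and Theorem 2 is proved. ∎
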